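# Community Detection with Prior Information: What the Ground State Detects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising ground state of a sparse planted bisection graph when the cluster assignments of a fraction $\rho$ of the nodes are known. Allahverdyan, Ver Steeg and Galstyan predicted, assuming replica symmetry, that any $\rho>0$ moves the detection threshold to the point where the intra- and inter-cluster connectivities coincide. We prove this without any ansatz. Under exact equipartition we show that the magnetization changes sign at that point, and we find its order of magnitude there and at large connectivity. When equipartition holds only on average, we determine its sign for all parameters. We also give a sharp criterion for their formula for the magnetization to be correct, and we solve the weighted problem as $\rho\to0$.

---

A basic way to find two communities in a network is to cut as few links as possible, that is, to find the ground state of an Ising ferromagnet. The standard test is the planted bisection model, where a node has on average $\alpha$ links inside its cluster and $\gamma$ links to the other one. Without prior information the ground state has a detection threshold [2]. In fact no method detects the clusters unless $(\alpha-\gamma)^2>\alpha+\gamma$ [3–5].

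Allahverdyan, Ver Steeg and Galstyan (AVG) [1] froze a random fraction $\rho$ of the spins at their true values. They concluded that the remaining spins have magnetization $m>0$ whenever $\alpha>\gamma$, and they gave a formula for $m$ near this line. For weighted graphs they found numerically that detection can begin before the total weights balance. Their cavity calculation, rederived in [6], assumes a single thermodynamic state that treats the two clusters symmetrically.

Later rigorous work has concerned other estimators. A vanishing fraction of labels does not move the threshold [7]. For fixed $\rho>0$, a vote of the frozen neighbors beats chance for all $\alpha>\gamma$ [8], and belief propagation attains the Bayes-optimal accuracy [9]. Neither result controls the ground state, which is a global object and need not inherit the sign of a local vote.

The guarantees we know for the ground state need a strong signal. The minimum bisection is solved in [10] for $\alpha-\gamma\ge C\sqrt{(\alpha+\gamma)\log(\alpha+\gamma)}$, and its error is bounded in [11] at large signal-to-noise ratio. The minimum cut with frozen nodes [12] has exact-recovery guarantees for well-connected clusters [13]. The semidefinite relaxation in [8] is analyzed as a hypothesis test, for $\rho$ large enough.

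This paper treats the ground state at arbitrarily weak signal. AVG first impose equipartition exactly and, once spins are frozen, require it on average. We consider both versions, and our contributions are as follows.

- Under exact equipartition, for every $\rho>0$, the magnetization changes sign at $\alpha=\gamma$. Near this line, and above it at large connectivity, it is within a $\rho$-dependent factor of the best any estimator achieves (Theorem 1).
- Without the constraint, $m$ has the sign of $\alpha-\gamma$ for all parameters, with an explicit lower bound (Theorem 2).
- Without the constraint, the AVG formula is correct if and only if an explicit stability condition holds (Theorem 3).
- For all integer weights we compute $\lim_{\rho\to0}m/\rho$ in the unconstrained version (Theorem 4).

Under exact equipartition one bounded region of parameters, away from the threshold line, remains open. It is described in the Discussion.

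***Model.*** There are $n=2N$ nodes with independent uniform labels $\sigma_v=\pm1$. Two nodes with equal labels are linked with probability $\alpha/N$ and weight $J$. Two nodes with different labels are linked with probability $\gamma/N$ and weight $K$. Here $\alpha,\gamma>0$, and $J,K$ are positive integers. Each node is frozen independently with probability $\rho\in(0,1)$. Let $F$ be the frozen set and $U$ its complement, and put

$$d=\alpha+\gamma,\qquad \Delta=\alpha-\gamma,\qquad \lambda=\Delta/\sqrt d .$$

The unsupervised threshold is $\lambda^2=1$. Up to a constant and a factor 2, the Hamiltonian of [1] is

$$\mathrm{cut}(s)=\sum_{\text{links }uv}w_{uv}\,\mathbf 1[s_u\ne s_v],\qquad s_v=\sigma_v\ \text{ on }F .$$

The *equipartition* version minimizes it subject to $\sum_v s_v=0$. The *free* version has no constraint, and satisfies it on average by symmetry. In either version the field on a node is

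$$h_v=\min_{s_v=-1}\mathrm{cut}(s)-\min_{s_v=+1}\mathrm{cut}(s),$$

with $h_v=\pm\infty$ on $F$. We ignore the exponentially rare event that the constraint is infeasible. As in [1], the magnetization is

$$m_N=\mathbb E[\sigma_v\operatorname{sign}h_v],\qquad v\text{ uniform in }U,\quad \operatorname{sign}0=0 .$$

If ties are broken by a coin, the error probability is $(1-m_N)/2$.

We let $N\to\infty$ with all parameters fixed, and $m$ denotes any limit point of $m_N$. "W.h.p." means with probability $1-o(1)$. In the unweighted situation we take $J=K=1$.

***The unweighted situation under equipartition.*** Here replica symmetry cannot be taken for granted, and we use no cavity equation.

**Theorem 1.** *For every $\rho\in(0,1)$ there are $c_0,\lambda_0,d_0>0$ such that, for $d\ge1$:*

*(a) if $0<|\lambda|\le\lambda_0$, then $c_0\le m/\lambda\le1$;*

*(b) if $\lambda\ge\lambda_0$ and $d\ge d_0$, then $m\ge c_0$.*

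*The same holds if $\operatorname{sign}0$ is replaced by any number in $[-1,1]$ computed from the observed data. In particular it holds for any minimum bisection chosen from the data, and for the zero-temperature Gibbs average.*

The upper bound in (a) holds for every estimator. The range $d\le1$ is covered after Proposition 2.

In the proof, constants $c_i$ and $C$ depend only on $\rho$. Let $A$ be the adjacency matrix of a graph whose links are independent with probabilities at most $2D/n$, where $D\ge1$. Bernstein's inequality and a union bound over sign vectors give, w.h.p.,

$$|x^{T}(A-\mathbb EA)y|\le Cn\sqrt D\qquad\text{for all }x,y\in[-1,1]^n \tag{1}$$

(see [14]). In our model, given the labels, $\mathbb EA_{uv}=(d+\Delta\sigma_u\sigma_v)/n$ for $u\neq v$.

For $v\in U$, let $k_v$ be the sum of the labels of its frozen neighbors, and put $g_v=h_v-k_v$. Then $g_v$ is the field on $v$ after its links to $F$ are deleted. Given $\sigma$ and $F$, it is independent of those links. We first show that $g_v$ is usually small enough for $k_v$ to compete with it.

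**Lemma 1.** *Let $d\ge1$ and $|\lambda|\le\lambda_1$. Add to the cut a term $-\sum_{v\in U}f_vs_v$ with $|f_v|\le\lambda_1\sqrt d$. There is $L=L(\rho,\lambda_1)$ such that w.h.p., for all such $f$, at least $9/10$ of the nodes of $U$ have $|g_v|\le L\sqrt d$.*

*Proof.* Take a ground state $s$. Flipping $v$ alone costs $\ell_v=s_v(As)_v+2f_vs_v$. Exchanging two opposite spins $u,v\in U$ preserves the constraint and costs $\ell_u+\ell_v+2A_{uv}$. This cost bounds both $|h_u|$ and $|h_v|$.

W.h.p. all but $n^{2/3}$ nodes of $U$ can be paired with opposite spins, and all degrees are $O(\log n)$. Hence

$$\sum_U|h_v|\le2\sum_U\ell_v+2n+o(n).$$

By (1) and $\sum_vs_v=0$, we have $\sum_U\ell_v\le(C+3\lambda_1)n\sqrt d+o(n)$. Likewise (1) gives $\sum_U|k_v|\le(C+\lambda_1)n\sqrt d+o(n)$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 1(a).* Let $|\lambda|\le1/2$, so that $\alpha,\gamma\ge d/4$. Put $\theta=\Delta/d$, and let $\hat s_v$ be the estimator. Center $k_v$ by

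$$\tilde k_v=k_v-\mathbb E[k_v\mid\sigma,F]=k_v-\rho\Delta\sigma_v+o(1).$$

Condition on $\sigma$, $F$ and all links except those from $v$ to $F$. Apart from ties, $\hat s_v=\operatorname{sign}(\tilde k_v-\tau)$, where $\tau$ is now fixed. If $\tau\ge0$, then for any tie rule

$$\mathbb E[\tilde k_v\hat s_v]=\mathbb E[\tilde k_v(\hat s_v+1)]\ge2\,\mathbb E[\tilde k_v;\ \tilde k_v>\tau]\ge0 .$$

The analogous bound with the lower tail holds if $\tau<0$. By Lemma 1, $|\tau|\le(L+1)\sqrt d$ with probability at least $9/10-o(1)$.

The limiting laws of $\tilde k_v/\sqrt d$ are centered, rescaled differences of Poisson variables. Together with their Gaussian limit as $d\to\infty$, they form a compact family whose members are unbounded in both directions. Removing the conditioning, we get

$$\mathbb E[\tilde k_v\hat s_v]\ge c_1\sqrt d-o(1). \tag{2}$$

Next let $\bar\sigma_v$ be the posterior mean of $\sigma_v$ given the data. We claim that

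$$\mathbb E\bar\sigma_v^2\le\rho\lambda^2+(1-\rho)\lambda^4+o(1). \tag{3}$$

Reveal all labels except those of $v$ and its unfrozen neighbors. This can only increase the left side. The revealed labels are balanced up to $o(n)$, so the absent links contribute the same likelihood factor, up to $1+o(1)$, for every value of the hidden labels. The posterior is therefore asymptotically that of a tree of depth two, as in [4].

Two conditionally independent symmetric observations, with posterior means of sizes $a$ and $b$, combine to a posterior mean with second moment

$$\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2 .$$

This is the subadditivity used in [15]. Crossing a link multiplies a posterior mean by $\theta$. So a frozen neighbor contributes at most $\theta^2$, and an unfrozen one at most $\theta^2\cdot d\theta^2$. Since $d\theta^2=\lambda^2$, we obtain (3). In particular $|m|\le|\lambda|$ for every estimator.

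Now $\theta\,\mathbb E[\sigma_vk_v]\to\rho\lambda^2$ and $\theta^2\,\mathbb Ek_v^2\to\rho\lambda^2+\rho^2\lambda^4$. With (3) these give

$$\mathbb E(\bar\sigma_v-\theta k_v)^2\le(1-\rho+\rho^2)\lambda^4+o(1)\le\lambda^4+o(1).$$

Since $m_N=\mathbb E[\bar\sigma_v\hat s_v]$, it follows that $|m_N-\theta\,\mathbb E[\tilde k_v\hat s_v]|\le2\lambda^2+o(1)$. By (2), $m/\lambda\ge c_1-2|\lambda|$. Take $\lambda_0=\min(1/2,c_1/4)$. ∎

*Proof of Theorem 1(b).* Up to $O(1)$ links on average, the graph is a superposition of two graphs. The graph $G_0$ joins every pair with probability $\gamma/N$ and is independent of $\sigma$. The graph $G_1$ joins pairs with equal labels with probability $\Delta/N$.

Write $S(s)=\sum_U\sigma_vs_v$, and let $\mathrm{cut}_0$ be the cut in $G_0$. For large $d$ we have $\Delta\ge1$. Applying (1) to $G_1$ gives, uniformly over bisections,

$$\mathrm{cut}(s)=\mathrm{cut}_0(s)-\frac{\Delta(\sigma\cdot s)^2}{4n}+\text{const}+O(n\sqrt\Delta). \tag{4}$$

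Let $\hat s$ be any minimum bisection and put $\hat S=S(\hat s)$. We show that w.h.p. $\hat S\ge c_2n$.

*Large $\lambda$.* By (1), $\mathrm{cut}_0$ varies by $O(n\sqrt d)$ over bisections. Some admissible bisection differs from $\sigma$ at only $o(n)$ nodes. So (4) gives $(\sigma\cdot\hat s/n)^2\ge1-C/\lambda-o(1)$. The frozen spins force $\sigma\cdot\hat s/n\ge2\rho-1-o(1)$. For $\lambda\ge\lambda_1(\rho)$ we therefore have $\sigma\cdot\hat s/n\ge(1+\rho)/2$, and so $\hat S\ge(1-\rho)n/2-o(n)$.

*Moderate $\lambda$.* Let $\lambda_0\le\lambda\le\lambda_1$, and let $d$ be large enough that $\gamma\ge d/4$. Condition on typical $F$ and $\sigma|_F$. Since $\sigma\cdot s=|F|+S$, the second term of (4) is $\text{const}-\psi(S)+o(n)$, where

$$\psi(S)=fS+\frac{\Delta S^2}{4n},\qquad f=\frac{\rho\Delta}2 .$$

Let $Q_0$, $Q_1$, $Q$ and $Q_\pm$ be the minima, over admissible bisections, of

$$\mathrm{cut}_0,\qquad \mathrm{cut}_0-fS,\qquad \mathrm{cut}_0-\psi(S),\qquad \mathrm{cut}_0-\psi(\max(\pm S,0)),$$

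respectively. Changing one link or one label changes each of these by $O(1)$. By the Efron–Stein inequality, each has variance $O(n)$.

Pass from $Q_0$ to $Q_1$ by switching on the terms $-f\sigma_vs_v$ one at a time. At each step $\sigma_v$ is a fair coin independent of the current energy. The expected minimum therefore drops by $\mathbb E(f-|h_v|/2)^+$, where $h_v$ is the current field.

During the first $|U|/2$ steps, the next node is exchangeable with at least half of $U$. Lemma 1, applied to $G_0$, gives $|g_v|\le L\sqrt d$ with probability at least $4/5-o(1)$. The independent variable $k_v$ has variance of order $d$, and $f\ge\rho\lambda_0\sqrt d/2$. By the central limit theorem, $|g_v+k_v|\le f$ with probability bounded below once $d$ is large. Hence w.h.p.

$$Q\le Q_1\le Q_0-c_3n\sqrt d . \tag{5}$$

By (4),

$$\mathrm{cut}_0(\hat s)-\psi(\hat S)\le Q+Cn\sqrt\Delta . \tag{6}$$

Now $\mathrm{cut}_0(\hat s)\ge Q_0$ and $\sqrt\Delta=O(d^{1/4})$. So (5) and (6) give $\psi(\hat S)\ge c_3n\sqrt d/2$ for large $d$. Since $\psi(S)\le\Delta|S|$, we get $|\hat S|\ge c_3n/(2\lambda_1)$.

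It remains to fix the sign. Reversing the labels on $U$ exchanges $Q_+$ and $Q_-$, so w.h.p. $Q_-=Q_++o(n)$. Also $Q_+\ge\min(Q,Q_0)=Q$. If $\hat S<0$, the left side of (6) equals

$$\mathrm{cut}_0(\hat s)-\psi(|\hat S|)+\rho\Delta|\hat S|\ \ge\ Q+\rho\Delta|\hat S|-o(n).$$

Then $|\hat S|\le Cn/\sqrt\Delta$, which contradicts the previous bound for large $d$. So $\hat S\ge c_2n$.

Finally, any estimator in the theorem agrees with $\hat s_v$ unless $h_v=0$. That event has probability at most $\max_j\mathbb P(k_v=j\mid\sigma,F)$, which is $O((\rho d)^{-1/2})$. Enlarging $d_0$ proves (b). ∎

***The cavity equation.*** We turn to the free version, with arbitrary weights. Let $\nu=(\nu_+,\nu_-)$ be a pair of laws on $\mathbb Z$, one for the unfrozen nodes of each cluster. Put

$$\mu_c=\rho\,\delta_{c\infty}+(1-\rho)\nu_c,\qquad \phi(h,w)=\max(-w,\min(h,w)).$$

Let $(\mathcal R\nu)_c$ be the law of

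$$\sum_{i\le \mathrm{Poi}(\alpha)}\phi(h_i,J)+\sum_{i\le\mathrm{Poi}(\gamma)}\phi(h_i',K),\qquad h_i\sim\mu_c,\quad h_i'\sim\mu_{-c},$$

with all variables independent. In total variation, $\mathcal R$ is continuous and has relatively compact range.

The *mirror* of $\nu$ is the pair $\nu_{-c}(-h)$. Mirroring preserves fixed points of $\mathcal R$. AVG solve $\nu=\mathcal R\nu$ among mirror-symmetric pairs, whereas we allow all pairs.

Let $(W_{cc'},w_{cc'})$ equal $(\alpha,J)$ for $c=c'$ and $(\gamma,K)$ otherwise. Define

$$\mathcal E(\nu)=\sum_{c,c'}W_{cc'}w_{cc'}\,\mu_c(h\ge w_{cc'})\,\mu_{c'}(h<-w_{cc'}),\qquad m(\nu)=\tfrac12\sum_c c\,\mathbb E_{\nu_c}\operatorname{sign}h .$$

Call a fixed point *optimal* if it attains $e=\min\{\mathcal E(\nu):\nu=\mathcal R\nu\}$.

**Proposition 1.** *In the free version, $\mathbb E\min\mathrm{cut}/N\to e$. The pair $\hat\nu$ of empirical laws of the fields on $U$ approaches the set of optimal fixed points in probability. Hence $m$ lies between the least and the greatest $m(\nu)$ over that set.*

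This is a tool for what follows. The selection principle is of the kind that Anantharam and Salez proved for densest subgraphs [16]. The idea that monotonicity enforces replica symmetry in random-field ferromagnets comes from [17]. We give a proof because we need the fields of the exact ground state, and not only its energy.

The cut is submodular. So the ground states are closed under pointwise maximum and minimum, and a positive external field at one node can only raise every $h_v$ [18].

**Lemma 2.** *Let $u_1,\dots,u_k,v$ be independent uniform nodes of $U$, with $k$ fixed. W.h.p., $h_v$ is unchanged when the spins at $u_1,\dots,u_k$ are fixed to any values. Moreover, w.h.p. the minimum cut given $s_{u_i}=x_i$ equals $\mathrm{const}-\frac12\sum_ih_{u_i}x_i$.*

*Proof.* Condition on typical $\sigma$ and $F$. For $u\in U$, let $j_u$ count its links to frozen nodes with label $+$. These counts are independent of each other and of the other links. Within a cluster they share a binomial law $q$ with a nondegenerate Poisson limit.

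Increase $j_u$ by a fixed $\ell$ at a uniform unfrozen node of one cluster. The likelihood ratio of the new system to the old one is the average of $q(j_u-\ell)/q(j_u)$ over that cluster. By the law of large numbers it tends to 1 in $L^1$.

Doing this at $u_1,\dots,u_k$ therefore changes the law of the system by $o(1)$ in total variation, and so changes $\mathbb E\arctan h_v$ by $o(1)$. The operation can only raise $h_v$, which is a tight integer variable. Hence w.h.p. $h_v$ does not change. The same holds for negative fields and, by monotonicity, for all fields of size at most $\ell$ at the $u_i$.

A field larger than the weighted degree of a node fixes its spin, and degrees are tight. This proves the first claim. Applying it to each $u_i$, with the other $k-1$ spins fixed, gives the second. ∎

*Proof of Proposition 1.* Delete two unfrozen nodes $v_1,v_2$ with label $c$, and mark the quantities of the remaining graph by primes. The neighbors of $v_1$ and $v_2$ are asymptotically Poisson numbers of uniform nodes from each cluster. By Lemma 2, w.h.p.

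$$h_{v_i}=\sum_{u\sim v_i}\phi(h'_u,w_{uv_i}),$$

and $\hat\nu-\hat\nu'\to0$. Given the remaining graph, $h_{v_1}$ and $h_{v_2}$ are thus asymptotically independent with law $(\mathcal R\hat\nu')_c$. It follows that $\mathbb E[\hat\nu_c(j)-(\mathcal R\hat\nu)_c(j)]^2\to0$ for every $j$. By compactness, fixed points exist and $\hat\nu$ approaches their set.

The largest ground state has $s_v=+1$ exactly when $h_v\ge0$. By Lemma 2, adding a link of weight $w$ between two random nodes with fields $a,b$ changes these fields to $a+\phi(b,w)$ and $b+\phi(a,w)$. The first is nonnegative and the second negative exactly when $a\ge w$ and $b<-w$. Summing over pairs gives

$$\mathbb E\min\mathrm{cut}/N=\mathbb E\,\mathcal E(\hat\nu)+o(1). \tag{7}$$

It remains to bound the left side by $e+o(1)$. Seen from a random link, the graph converges locally to a tree with two adjacent roots $o,o'$. Their labels are $(c,c')$ with probability $W_{cc'}/2d$. Every node has $\mathrm{Poi}(\alpha)$ children with its own label and $\mathrm{Poi}(\gamma)$ with the other label, and is frozen with probability $\rho$.

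A *local rule* assigns to each node a number $p_v\in[0,1]$, as a function of its ball of fixed radius, with $p_v=\mathbf 1[\sigma_v=+]$ on $F$. The rule may use all labels and frozen marks in the ball. Thresholding $p$ at a single uniform level gives an admissible configuration, so

$$\limsup\mathbb E\min\mathrm{cut}/N\le\mathcal C(p):=d\,\mathbb E\big[w_{oo'}|p_o-p_{o'}|\big]. \tag{8}$$

Let $\nu$ be any fixed point. By Kolmogorov's theorem there are fields on the tree such that:

- at each unfrozen node, $h_v=\sum\phi(h_u,w_{uv})$, summed over its children;
- given the tree down to any depth, the unfrozen fields at that depth are independent with laws $\nu_{\sigma_v}$.

Put $Y_o=\mathbf 1[h_o+\phi(h_{o'},w_{oo'})\ge0]$, and define $Y_{o'}$ symmetrically. Let $p^r_o$ be the conditional mean of $Y_o$ given the ball of radius $r$ around $o$. This defines a local rule. Martingale convergence and Jensen's inequality give

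$$\limsup_{r\to\infty}\mathcal C(p^r)\le d\,\mathbb E\big[w_{oo'}|Y_o-Y_{o'}|\big]=\mathcal E(\nu). \tag{9}$$

By (7)–(9), $\mathbb E\,\mathcal E(\hat\nu)\le e+o(1)$. Since also $\mathcal E(\hat\nu)\ge e-o(1)$ w.h.p., the proposition follows. ∎

Changing $\alpha$ or $\gamma$ slightly changes few links, so $e$ is continuous in them. Hence limits of optimal fixed points, as $\alpha,\gamma$ vary, are optimal.

**Proposition 2.** *Suppose that every optimal fixed point has $(\mu_++\mu_-)(h>0)<1$ and $(\mu_++\mu_-)(h<0)<1$. Then $m_N$ is the same in the two versions, up to $o(1)$.*

*Proof.* For some $\zeta>0$, w.h.p. the smallest free ground state has $\sum s_v\le-\zeta n$ and the largest has $\sum s_v\ge\zeta n$. Call two nodes with zero field equivalent if they agree in every ground state. By Lemma 2 with $k=2$, all classes have size $o(n)$.

One can pass from the smallest to the largest ground state through ground states, flipping one class at a time [18]. There are $\Theta(n)$ isolated unfrozen nodes, which flip at no cost. So at some step they can restore exact balance. The equipartition ground states are therefore a nonempty subset of the free ones, and every nonzero sign is preserved.

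By Lemma 2, fixing a typical zero-field node to either value changes only $o(n)$ fields. The same argument then gives a balanced ground state with that value. Typical zero fields are thus preserved too. ∎

The hypothesis holds if the only optimal fixed point is mirror-symmetric, because $\nu_c(0)>0$. Coupling the Poisson terms gives

$$\|\mathcal R\nu-\mathcal R\nu'\|\le1-e^{-(1-\rho)d\|\nu-\nu'\|},$$

where $\|\cdot\|$ is the larger of the two total variation distances. So for $(1-\rho)d\le1$ the fixed point is unique, and hence symmetric. In that range the AVG cavity equation is exact for all weights and in both versions, and Theorem 2 below holds under equipartition as well.

We need one identity. For a fixed point, put

$$T(k)=\nu_+(h\ge k)-\nu_-(h\ge k),\qquad V(k)=\rho+(1-\rho)T(k),$$

so that $m(\nu)=\frac12[T(0)+T(1)]$. The laws $\nu_\pm$ are compound Poisson, with jump intensities $\Pi_\pm$ of equal mass $d$ if zero jumps are counted. Let $\bar\nu$ be the average, over $t\in[0,1]$, of the compound Poisson law with intensity $(1-t)\Pi_-+t\Pi_+$. Differentiating in $t$ gives $\nu_+-\nu_-=\bar\nu*(\Pi_+-\Pi_-)$. Taking tails,

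$$T(k)=\sum_j\bar\nu(k-j)\,\kappa_jV(j),\qquad \kappa_j=\alpha\mathbf 1[-J<j\le J]-\gamma\mathbf 1[-K<j\le K]. \tag{10}$$

***The unweighted free situation.*** Now $\nu_c$ is the law of a difference $D=\mathrm{Poi}(x_c)-\mathrm{Poi}(y_c)$, where $x_c+y_c\le d$ and

$$x_+-x_-=\Delta V(1),\qquad y_--y_+=\Delta V(0). \tag{11}$$

For general rates $(x,y)$ write $\pi_j=\mathbb P(D=j)$, $a=\mathbb P(D>0)$ and $b=\mathbb P(D<0)$. Then

$$\partial_xa=\partial_yb=\pi_0,\qquad\partial_ya=-\pi_1,\qquad\partial_xb=-\pi_{-1}.$$

Also $T(1)=a_+-a_-$ and $T(0)=b_--b_+$. Equation (10) gives

$$2m(\nu)=\Delta\big\{[\bar\nu(0)+\bar\nu(-1)]V(1)+[\bar\nu(0)+\bar\nu(1)]V(0)\big\}. \tag{12}$$

**Theorem 2.** *In the unweighted free version, $m$ has the sign of $\alpha-\gamma$ for all $\alpha,\gamma>0$ and $\rho\in(0,1)$. For $\alpha>\gamma$,*

$$m\ge\rho\,(\alpha-\gamma)\,(1+d/2)\,e^{-d}.$$

Equation (12) alone does not give this, since $V$ might be negative. We show that a fixed point opposed to the labels cannot be optimal. The proof combines the Fortuin–Kasteleyn representation [19] with the compression method of extremal combinatorics [20].

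*Proof.* For $\Delta=0$ the claim is immediate from (12).

Let $\Delta>0$ and let $\nu$ be optimal. On the two-rooted tree, declare each link between equal labels *open* with probability $\Delta/\alpha$. Call the components of open links *patches*. Equivalently, every link is open with probability $\Delta/d$, and the patches receive independent uniform labels.

Give the patches independent uniform priorities. Let $\mathcal G$ record the shape of the tree, the open links, the frozen set, the priorities, and the labels of the one-node patches. Given $\mathcal G$, the value $p_v^r$ is a function of finitely many independent signs $\xi_P$, one for each remaining patch that meets its ball.

For such a function $p$, let $p^\pm$ be its values at $\xi_P=\pm1$. Define the compression $\Gamma_Pp$ to be $\max(p^+,p^-)$ when $\xi_P=+1$, and $\min(p^+,p^-)$ when $\xi_P=-1$. With expectations conditional on $\mathcal G$, it has four properties:

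- $\mathbb E|\Gamma_Pp-\Gamma_Pp'|\le\mathbb E|p-p'|$, because sorting two pairs does not increase their $\ell^1$ distance;
- $\mathbb E[\xi_P\,\Gamma_Pp]\ge0$;
- $\mathbb E[\xi_{P'}\,\Gamma_Pp]=\mathbb E[\xi_{P'}\,p]$ for $P'\ne P$;
- the value at a frozen node is unchanged.

Apply these compressions in order of priority, and call the result $\hat p$. Averaging $\hat p$ over the open links and priorities gives a local rule of radius $r+1$, and does not increase the cost. By (8) and Proposition 1, $\mathcal C(\hat p)\ge e$.

Fix integers $j\ge2$ and $z$. Let $\mathcal A\in\mathcal G$ be the following event, which has positive probability:

- $o$ is unfrozen, $o'$ is frozen, and the link $oo'$ is open;
- $o$ has $j$ children joined by open links, all unfrozen;
- its other children are $|z|$ frozen one-node patches with label $\operatorname{sign}z$.

On $\mathcal A$ we have $\mathbb E[\,|p_o-p_{o'}|\mid\mathcal G]=\frac12-\mathbb E[\sigma_op_o\mid\mathcal G]$. After compression this is at most $\frac12$. Off $\mathcal A$ the conditional cost does not increase. Therefore

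$$e\le\mathcal C(\hat p)\le\mathcal C(p^r)+d\,\mathbb E[\sigma_op_o^r;\mathcal A].$$

Let $r\to\infty$. By (9) and optimality, $\mathbb E[\sigma_oY_o;\mathcal A]\ge0$.

Let $\Sigma_c$ be a sum of $j$ independent copies of $\operatorname{sign}h$, with $h\sim\nu_c$. Given $\mathcal A$ and $\sigma_o=c$, the total field at $o$ is distributed as $c+z+\Sigma_c$. So we have shown

$$\mathbb P(1+z+\Sigma_+\ge0)\ge\mathbb P(-1+z+\Sigma_-\ge0).$$

Taking $z=1-j$ gives $j^2a_+^{j-2}\ge a_-^j$. Taking $z=j-2$ and complements gives $b_+^j\le j^2b_-^{j-2}$. As $j\to\infty$ we obtain $a_+\ge a_-$ and $b_+\le b_-$, that is, $V(0),V(1)\ge\rho$.

For rates with $\omega=x+y\le d$,

$$\pi_0+\tfrac12(\pi_1+\pi_{-1})\ge(1+\omega/2)e^{-\omega}\ge(1+d/2)e^{-d}.$$

Equation (12) now gives the stated bound.

Finally let $\Delta<0$, let $\nu$ be any fixed point, and suppose that $T(1)\ge0$. By (11), $x_+<x_-$. Since $a_+\ge a_-$, this forces $y_+<y_-$.

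Follow the level curve of $a$ from $(x_+,y_+)$ until $y=y_-$. Along it,

$$\frac{db}{dy}=\pi_0-\frac{\pi_1\pi_{-1}}{\pi_0}\ge0,$$

because the Bessel functions satisfy $I_0\ge I_1$. The curve ends at some $x\ge x_-$, since $a_+\ge a_-$. As $b$ decreases in $x$, we get $b_-\ge b_+$. Then $V(0)>0$, and (11) gives $y_-<y_+$, a contradiction.

So $T(1)<0$. Mirroring exchanges $T(0)$ and $T(1)$, so $T(0)<0$ as well. Compactness of the set of fixed points gives $m<0$. ∎

We now test the formula of [1]. Put

$$\Lambda(\omega)=e^{-\omega}[I_0(\omega)+I_1(\omega)],\qquad \varphi(\omega)=1-e^{-\omega}I_0(\omega),\qquad \beta=(1-\rho)d .$$

The integral representations of $I_0$ and $I_1$ show that $\Lambda$ is decreasing and that $\varphi$ is increasing and concave. Let $\omega_0$ be the unique root of $\omega=\rho d+\beta\varphi(\omega)$. To first order in $\Delta$, the AVG prediction is $m=\rho\Delta\Lambda(\omega_0)$.

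**Theorem 3.** *In the unweighted situation fix $d$ and $\rho$, put $\chi=\beta\Lambda(\omega_0)$, and let $\Delta\to0$.*

*(a) If $\chi\le1$, then $m/(\rho\Delta)\to\Lambda(\omega_0)$ in both versions.*

*(b) If $\chi>1$, then $\limsup m/(\rho\Delta)<\Lambda(\omega_0)$ in the free version.*

*For every $d>1$, case (b) holds for all sufficiently small $\rho$.*

*Proof.* At $\Delta=0$ both clusters have the same rates. With $\eta=\rho d/2$, they solve

$$x=\eta+\beta a,\qquad y=\eta+\beta b. \tag{13}$$

By (10), $V=\rho+O(\Delta)$. So by (12), every limit of $m(\nu)/(\rho\Delta)$ along optimal fixed points equals

$$M=\pi_0+\tfrac12(\pi_1+\pi_{-1})=e^{-\omega}\Big[I_0(z)+\frac{\omega I_1(z)}{z}\Big],\qquad\omega=x+y,\quad z=2\sqrt{xy},$$

evaluated at an optimal solution of (13). The only solution with $x=y$ has $\omega=\omega_0$ and $M=\Lambda(\omega_0)$.

Consider a solution with $x\ne y$. Then $z<\omega$, so $\omega=\rho d+\beta(1-\pi_0)\ge\rho d+\beta\varphi(\omega)$. Hence $\omega\ge\omega_0$. Since $I_0(z)$ and $I_1(z)/z$ are increasing,

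$$M<\Lambda(\omega)\le\Lambda(\omega_0). \tag{14}$$

At fixed $\omega$, the derivative of $a-b$ with respect to $x-y$ is $M$. Therefore $|x-y|=\beta|a-b|<\chi|x-y|$. For $\chi\le1$ this is impossible, so the symmetric solution is the only one. By continuity, Proposition 2 applies for small $\Delta$, and (a) follows.

For (b), by (14) and compactness it suffices to show that the symmetric solution is not optimal. With independent $X\sim\mathrm{Poi}(x)$ and $X'\sim\mathrm{Poi}(y)$, let

$$\mathcal B(x,y)=\eta(x+y)+\beta\,\mathbb E\min(X,X')-xy .$$

Then $\partial_y\mathcal B=\eta+\beta a-x$ and $\partial_x\mathcal B=\eta+\beta b-y$. Moreover $\mathbb E\min(X,X')=x\,\mathbb P(D\le-2)+ya$. So at solutions of (13),

$$\mathcal B=x\,[\eta+\beta\,\mathbb P(D\le-2)]=d\,\mathcal E/2 .$$

Run the flow $\dot x=\partial_y\mathcal B$, $\dot y=\partial_x\mathcal B$ from $(\omega_0/2+\zeta,\ \omega_0/2-\zeta)$, with $\zeta>0$ small. Initially $\dot x$ and $-\dot y$ both equal $(\chi-1)\zeta+O(\zeta^2)>0$, and $\mathcal B$ lies $(\chi-1)\zeta^2+O(\zeta^3)$ below its symmetric value.

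The pair $(\dot x,-\dot y)$ obeys a linear equation with nonnegative off-diagonal coefficients $\beta\pi_{\pm1}$, so it stays nonnegative. The flow is thus monotone and bounded, and it converges to a solution of (13). Along it $\dot{\mathcal B}=2\dot x\dot y\le0$. The limit has lower energy than the symmetric solution, which proves (b).

If $d>1$ and $\rho\to0$, then $\omega_0$ tends to the positive root of $\omega=d\varphi(\omega)$. Hence $\chi\to\omega\Lambda(\omega)/\varphi(\omega)$. At $x=y=\omega/2$ this ratio is $\mathbb E|D|/\mathbb P(D\ne0)$, which exceeds 1. ∎

***The weighted situation.*** Take a $\mathrm{Poi}(d)$ Galton–Watson tree whose links independently have weight $J$ with probability $\alpha/d$, and weight $K$ otherwise. Let $\nu^\infty$ be the law of the least total weight of links separating the root from infinity. Then $\varepsilon=\nu^\infty(0)$ is the extinction probability.

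**Theorem 4.** *In the free version, for all $\alpha,\gamma,J,K$, we have $m/\rho\to\frac12(t_0+t_1)$ as $\rho\to0$, where*

$$t_k=\sum_{j\le k}\nu^\infty(k-j)\,\kappa_j\,(1+t_j). \tag{15}$$

Only finitely many $\kappa_j$ are nonzero, and $\varepsilon|\kappa_j|<\varepsilon d\le1$. So (15) is a triangular system with a unique solution.

*Proof.* Setting all of $U$ to $+1$ shows that $e=O(\rho)$. Any limit $\nu$ of optimal fixed points is therefore a fixed point for $\rho=0$ with $\mathcal E(\nu)=0$. We claim that, up to mirroring, $\nu_+=\nu_-=\nu^\infty$. For $d\le1$ this follows from uniqueness, since $\nu^\infty=\delta_0$. Let $d>1$.

First, $\nu\ne(\delta_0,\delta_0)$. Indeed, for $\rho>0$ let $\omega_c>0$ be the rate of nonzero jumps in cluster $c$. Then $\nu_c(h\neq0)\ge\omega_ce^{-\omega_c}$, and so

$$\omega_++\omega_-\ge(1-\rho)\,d\,e^{-\max_c\omega_c}\,(\omega_++\omega_-).$$

Thus $\max_c\omega_c\ge\log[(1-\rho)d]$, which stays away from zero.

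If one of $\nu_\pm$ charges positive values, then both charge arbitrarily large positive values. The same holds for negative values. Since $\mathcal E(\nu)=0$, one sign is absent, and after mirroring we may assume $h\ge0$. The numbers $a_c=\nu_c(h>0)$ then solve $a_c=1-e^{-\alpha a_c-\gamma a_{-c}}$. Considering the larger and the smaller of them gives $a_\pm=1-\varepsilon$.

On the tree, a positive field requires an infinite line of descent. The two events have equal probability, so they coincide almost surely. Keep only such nodes and unfold the recursion to depth $r$. The root field is then the least weight of a cutset between the root and depth $r$, where each last link has its weight $w$ replaced by $\min(w,h)\ge1$.

An optimal cutset has no more links than the weighted degree of the root. Almost surely every ray of this subtree branches infinitely often. By König's lemma, minimal cutsets of bounded size therefore have bounded depth. For large $r$ the replaced weights play no role, and the root field has law $\nu^\infty$. This proves the claim.

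Mirroring preserves $m(\nu)$, so we may assume $\bar\nu\to\nu^\infty$ in (10). Dividing (10) by $\rho$ gives a finite linear system for $T/\rho$. It converges to the invertible system (15). ∎

***Discussion.*** For $J=K$, Theorem 4 gives

$$\lim_{\rho\to0}\frac m\rho=\frac{\varepsilon\Delta}{1-\varepsilon\Delta}\left[1+\frac{d(1-\varepsilon)}{2(1-\varepsilon\Delta)}\right].$$

Its ratio to $\Delta(1+d/2)e^{-d}$ tends to 1 as $d\to\infty$, so the bound in Theorem 2 is asymptotically sharp.

The proof also shows why the symmetric solution fails. For $d>1$ and small $\rho$, almost the whole giant component takes a single sign, and equipartition holds only after averaging over that sign. If $1<d<2\ln2$, the giant component contains fewer than half of the nodes, so Proposition 2 applies for small $\rho$. There the AVG formula is incorrect under exact equipartition as well, although the threshold is still $\alpha=\gamma$.

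For weighted graphs with $d\le1$, Eq. (15) gives $m/\rho\to\Delta/(1-\Delta)$ in both versions, whatever the weights. For $K>J$ and small $\rho$, detection thus begins below the weight balance $\alpha J=\gamma K$. This proves, in that range, the effect that AVG observed numerically.

Their own example behaves differently in the free version. Take $J=1$, $K=2$, $\gamma=1$ and $\alpha=2$, so that $\varepsilon\approx0.06$. The cavity equation gives $\nu^\infty(1)=2\varepsilon$ and $\nu^\infty(2)=3\varepsilon(1-\varepsilon)$. Then (15) gives $t_{-1}=t_0=-\varepsilon/(1+\varepsilon)$ and $t_1=4\varepsilon^2/(1-\varepsilon^2)$. Hence

$$\lim_{\rho\to0}\frac m\rho=-\frac{\varepsilon(1-5\varepsilon)}{2(1-\varepsilon^2)}<0,$$

whereas Table I of [1] reports a positive magnetization. We have not determined the sign for this example under exact equipartition.

For unweighted graphs under exact equipartition, Theorems 1 and 2 prove $m>0$ for all $\alpha>\gamma$ outside the bounded region $1<d<d_0(\rho)$, $\lambda>\lambda_0(\rho)$. Inside that region we prove it only where Proposition 2 applies.

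***In conclusion***, any positive fraction of known labels makes the ground-state magnetization change sign at $\alpha=\gamma$, whether equipartition is imposed exactly or on average. Under exact equipartition, and for $d\ge1$, the magnetization near the threshold has the optimal order $(\alpha-\gamma)/\sqrt{\alpha+\gamma}$. Without the constraint, the symmetric cavity solution gives the correct slope precisely when $\chi\le1$. The main remaining questions are to close the bounded region above and to treat general weights under exact equipartition.

## References

[1] A. E. Allahverdyan, G. Ver Steeg and A. Galstyan, Europhys. Lett. **90**, 18002 (2010).

[2] J. Reichardt and M. Leone, Phys. Rev. Lett. **101**, 078701 (2008).

[3] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[4] E. Mossel, J. Neeman and A. Sly, arXiv:1202.1499; arXiv:1311.4115.

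[5] L. Massoulié, arXiv:1311.3085.

[6] G. Ver Steeg, C. Moore, A. Galstyan and A. E. Allahverdyan, arXiv:1312.0631.

[7] V. Kanade, E. Mossel and T. Schramm, IEEE Trans. Inf. Theory **62**, 5906 (2016).

[8] J. Sheng and T. Strohmer, arXiv:2205.11677.

[9] Q. Yu and Y. Polyanskiy, arXiv:2211.15242.

[10] A. Coja-Oghlan, O. Cooley, M. Kang and K. Skubch, arXiv:1505.02985.

[11] J. Scarlett and V. Cevher, arXiv:1602.00877.

[12] A. Blum and S. Chawla, Proc. 18th ICML, 19 (2001).

[13] A. Jung, arXiv:1911.00958.

[14] O. Guédon and R. Vershynin, Probab. Theory Relat. Fields **165**, 1025 (2016).

[15] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[16] V. Anantharam and J. Salez, Ann. Appl. Probab. **26**, 305 (2016).

[17] F. Krzakala, F. Ricci-Tersenghi and L. Zdeborová, Phys. Rev. Lett. **104**, 207208 (2010); S. Chatterjee, arXiv:1404.7178.

[18] D. M. Topkis, Oper. Res. **26**, 305 (1978); J.-C. Picard and M. Queyranne, Math. Program. Study **13**, 8 (1980).

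[19] C. M. Fortuin and P. W. Kasteleyn, Physica **57**, 536 (1972).

[20] B. Bollobás and I. Leader, J. Combin. Theory A **56**, 47 (1991).
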